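# On the consistency of the estimator of a failure probability: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, de Haan and Lin (2005) give two theorems, in the plane and in $C[0,1]$, on the ratio consistency of the extreme value estimator of the probability of a remote failure set. They assume a domain of attraction condition, $\sqrt k$-consistent marginal estimators and a bound on the range of extrapolation. The standardized failure set must be a multiple of a fixed continuity set of positive exponent measure, and the extreme value approximation to its probability must be valid. We prove both theorems under these assumptions by one short argument. Max-stability and Pólya's theorem show that the estimated standardization is uniformly close to the true one. Hence only observations near a fixed null set can be miscounted, and Markov's inequality bounds their number.

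*Keywords and phrases:* failure set; exponent measure; max-stability; consistency; continuous processes

## 1 Introduction and result in the plane

Let $X,X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^2$. We wish to estimate $p_n:=P(X\in C_n)$ for a set $C_n$ so remote that it typically contains no observation. The usual method standardizes the margins, shrinks the standardized set until it contains many observations, counts these, and divides by the shrinking factor.

Estimators of this type were studied by de Haan and Sinha (1999) and by Draisma, Drees, Ferreira and de Haan (2004). Drees and de Haan (2015) obtain asymptotic normality under further assumptions, among them a monotone boundary and a spectral density. The consistency theorem considered here is Theorem 1.1 of Ferreira, de Haan and Lin (2005), henceforth FHL; see also de Haan and Ferreira (2006, Chapter 8).

The proof in FHL is the simplest earlier one known to us. It consists of three lemmas and four propositions, and it uses Skorohod constructions, densities with respect to a dominating measure and Pratt's lemma. The proof below has one deterministic lemma, a direct consequence of it and a counting step. It does not distinguish between signs of the extreme value index, and it applies unchanged in function space.

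We write vectors as $z=(z(s))_{s=1,2}$, perform all operations coordinatewise and denote the Euclidean norm by $\|\cdot\|$. For real $\gamma$ put

$$
h_\gamma(t):=\int_1^t u^{\gamma-1}\,du,\qquad 
w_\gamma(t):=\int_1^t\Big(\frac ut\Big)^{\gamma}\log u\,\frac{du}{u}.
$$

The inverse of $h_\gamma$ is $\varphi_\gamma(x):=(1+\gamma x)^{1/\gamma}$, read as $e^x$ if $\gamma=0$. Where $1+\gamma x\le0$ we give it the value $0$ if $\gamma>0$ and $\infty$ if $\gamma<0$, as in Drees and de Haan (2015). Let $E:=[0,\infty]^2$ and let $I$ be the set of points of $E$ with an infinite coordinate. Boundaries of subsets of $E\setminus I$ are taken relative to $E\setminus I$.

Fix $k=k(n)\to\infty$ with $k/n\to0$. The conditions are as follows.

1. The law of $X$ is in the domain of attraction of an extreme value distribution, with indices $\gamma$, normalizing vectors $a=a(n/k)>0$ and $b=b(n/k)$, and exponent measure $\nu$. We use this in the following form. Write
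$$
R_n(z):=\varphi_\gamma\Big(\frac{z-b}{a}\Big).
$$
The measure $\nu$ is finite on sets bounded away from the origin, $\nu(I)=0$, and
$$
\frac nk P\{R_n(X)\in A\}\to\nu(A),\qquad \frac nkP\{R_n(X)\in I\}\to0 \tag{1}
$$
for every Borel set $A\subset E\setminus I$ that is bounded away from the origin and has $\nu(\partial A)=0$.

2. The estimators $\hat\gamma$, $\hat a>0$ and $\hat b$ satisfy
$$
\|\hat\gamma-\gamma\|+\Big\|\frac{\hat a}{a}-1\Big\|+\Big\|\frac{\hat b-b}{a}\Big\|=O_P(k^{-1/2}).
$$

3. A reference point $v_n$ is given with $c_n:=\|R_n(v_n)\|\in[1,\infty)$. Put $Q_n:=R_n/c_n$. There is a fixed Borel set $S\subset E\setminus I$, bounded away from the origin and with $\nu(\partial S)=0$, such that
$$
z\in C_n\iff Q_n(z)\in S\qquad\text{whenever }Q_n(z)\notin I. \tag{2}
$$

4. $p_n\sim k\,\nu(S)/(nc_n)$.

5. $w_{\underline\gamma}(c_n)/\sqrt k\to0$, where $\underline\gamma:=\min_s\gamma(s)$.

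Define $\hat R_n$ like $R_n$, with $\hat\gamma,\hat a,\hat b$ in place of $\gamma,a,b$. Put $\hat c_n:=\|\hat R_n(v_n)\|$, $\hat Q_n:=\hat R_n/\hat c_n$ and $\hat S_n:=\hat Q_n(C_n)$. The estimator is

$$
\hat p_n:=\frac1{n\hat c_n}\sum_{i=1}^n 1_{\{\hat R_n(X_i)\in\hat S_n\}}. \tag{3}
$$

It may be given any value when $\hat c_n\in\{0,\infty\}$.

**Theorem 1.1.** *If Conditions 1–5 hold and $\nu(S)>0$, then $\hat p_n/p_n\xrightarrow{P}1$ as $n\to\infty$.*

**Remark 1.1.** The hypotheses of FHL imply ours. Conditions 2, 4 and 5 are among their assumptions, Condition 4 being the last display of their fourth condition.

The second limit in (1) is not displayed in FHL, where $R_n(X)$ is treated as finite. It is in any case part of being in the domain of attraction. Convergence of the normalized maxima gives $P\{\max_sR_n(X)(s)\le M\}^{n/k}\to e^{-\kappa/M}$ for a constant $\kappa$, and $M$ can be taken arbitrarily large.

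As for Condition 3, FHL take $C_n$ open, require $c_n\to\infty$ and define $S:=Q_n(C_n)$. For the powers in this definition to exist, their bases must be nonnegative on $C_n$, hence positive because $C_n$ is open. So $S$ is an open subset of $(0,\infty)^2$. Each point there has exactly one preimage under $Q_n$, which gives (2).

We do not use their remaining assumptions, namely those on the position of the reference point, $p_n=O(1/n)$ and $\underline\gamma>-1/2$.

**Remark 1.2.** Formula (3) is formula (7) of FHL, with a misprinted sign in front of $\hat b_1$ corrected. Their convention at the upper endpoint differs from ours and is covered by Remark 2.1. If $\hat p_n$ is not measurable, the proof gives convergence in outer probability.

## 2 Proof of Theorem 1.1

We first compare the estimated and true standardizations, and then the corresponding counts.

The ingredients are classical. The bound on $B$ in Lemma 2.1 is the usual calculation for extreme quantile estimators (cf. de Haan and Ferreira (2006, Section 4.3)). Comparison with the count based on the true margins is also the starting point of FHL. Setting aside a neighbourhood of the boundary is the device behind Slutsky's theorem (cf. Billingsley (1999, Theorem 3.1)). Related bounds for estimated margins occur in Clémençon et al. (2021) and Bladt (2026).

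We quote Pólya's (1920) theorem: *if distribution functions on $\mathbb R$ converge pointwise to a continuous distribution function, then they converge uniformly.* We apply it to the extreme value distribution functions $G_\gamma(x):=\exp(-1/\varphi_\gamma(x))$, which are jointly continuous in $(\gamma,x)$. Their max-stability is the identity

$$
\varphi_\gamma\big(h_\gamma(t)+t^\gamma x\big)=t\,\varphi_\gamma(x),\qquad x\in\mathbb R,\ t>0. \tag{4}
$$

Give $[0,\infty]$ the metric $d(x,y):=|e^{-1/x}-e^{-1/y}|$, and on $E$ let $d$ be the maximum of the coordinatewise distances. It has three elementary properties.

- (a) Balls in $E$ are connected, since they are convex in the coordinates $e^{-1/y}$.
- (b) If $\|y_n\|$ is bounded, then $d(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$. This holds because $e^{-1/y}$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$. In particular $I$ is closed and $E\setminus I$ has its usual topology.
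- (c) $d(\lambda y,y)\le|\log\lambda|$ for $\lambda>0$, since the derivative of $u\mapsto\exp(-e^{-u})$ lies in $[0,1]$.

In the lemma all quantities are non-random real numbers, with $a,\hat a>0$.

**Lemma 2.1.** *Let $R(z):=\varphi_\gamma((z-b)/a)$, $\hat R(z):=\varphi_{\hat\gamma}((z-\hat b)/\hat a)$ and*
$$
\delta:=\max\big\{|\hat\gamma-\gamma|,\ |\log(\hat a/a)|,\ |\hat b-b|/a\big\}.
$$
*For all $L,\varepsilon>0$ there is $\eta>0$ such that $|\gamma|\le L$, $t\ge1$ and $\delta\,(1+w_\gamma(t))\le\eta$ imply*
$$
\sup_{z\in\mathbb R}\,d\big(\hat R(z)/t,\ R(z)/t\big)\le\varepsilon .
$$

*Proof.* It suffices to show that the supremum tends to zero along any sequence of parameter values with $\delta(1+w_\gamma(t))\to0$ and $\gamma\to\gamma_0\in[-L,L]$. First,

$$
\log t+t^{-\gamma}+t^{-\gamma}h_\gamma(t)=O\big(1+w_\gamma(t)\big). \tag{5}
$$

For $t\le e$ the left side is bounded. For $t>e$, restricting the integral $w_\gamma(t)$ to $[t/e,t]$, $[1,e]$ and $[e,t]$ gives the respective lower bounds $e^{-L}(\log t-1)$, $e^{-L}t^{-\gamma}/2$ and $t^{-\gamma}(h_\gamma(t)-e^L)$. These prove (5).

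Put $A(u):=(\hat a/a)\,u^{\hat\gamma-\gamma}$ and

$$
B:=\frac{\hat b+\hat a h_{\hat\gamma}(t)-b-ah_\gamma(t)}{at^\gamma}
=t^{-\gamma}\Big(\frac{\hat b-b}{a}+\int_1^t(A(u)-1)\,u^{\gamma-1}du\Big).
$$

On $[1,t]$ we have $|\log A(u)|\le\delta(1+\log u)$, which tends to zero uniformly by (5). Thus $A(t)\to1$, and eventually $|A(u)-1|\le2\delta(1+\log u)$ on $[1,t]$. By (5) again,

$$
|B|\le\delta\,\big(t^{-\gamma}+2t^{-\gamma}h_\gamma(t)+2w_\gamma(t)\big)\to0 .
$$

Now substitute $z=b+a(h_\gamma(t)+t^\gamma x)$. By (4),

$$
d\big(\hat R(z)/t,\ R(z)/t\big)=\Big|G_{\hat\gamma}\Big(\frac{x-B}{A(t)}\Big)-G_\gamma(x)\Big| .
$$

Both terms on the right are distribution functions in $x$ that converge pointwise to $G_{\gamma_0}$. By Pólya's theorem they converge uniformly. □

**Proposition 2.1.** *Under Conditions 2, 3 and 5 we have $\hat c_n/c_n\xrightarrow{P}1$ and*
$$
\Delta_n:=\sup_z d\big(\hat R_n(z),R_n(z)\big)+\sup_z d\big(\hat Q_n(z),Q_n(z)\big)\xrightarrow{P}0 .
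$$

*Proof.* For $t\ge1$ the function $w_\gamma(t)$ is nonincreasing in $\gamma$. So Conditions 2 and 5 give $\delta(1+w_\gamma(t))\xrightarrow{P}0$, uniformly over the coordinates, for $t=1$ and for $t=c_n$. Lemma 2.1 with $t=1$ settles the first supremum. With $t=c_n$ it gives

$$
\sup_z d\big(\hat R_n(z)/c_n,\ Q_n(z)\big)\xrightarrow{P}0. \tag{6}
$$

Take $z=v_n$. Since $\|Q_n(v_n)\|=1$, property (b) yields $\hat c_n/c_n=\|\hat R_n(v_n)/c_n\|\xrightarrow{P}1$. By (c) we may then replace $\hat R_n/c_n$ by $\hat R_n/\hat c_n$ in (6). □

*Proof (of Theorem 1.1).* Put
$$
K_n:=\#\{i:R_n(X_i)\in S\},\qquad \hat K_n:=\#\{i:\hat R_n(X_i)\in\hat S_n\}.
$$
The count $K_n$ is binomial with mean asymptotic to $k\nu(S)$. Hence $K_n/k\xrightarrow{P}\nu(S)$ by Chebyshev's inequality.

The set $N:=\partial S\cup I$ is closed, is $\nu$-null and does not contain the origin. Let $N_\varepsilon:=\{y\in E:d(y,N)\le\varepsilon\}$. We claim that if $\Delta_n\le\varepsilon$ and $y:=R_n(X_i)\notin N_\varepsilon$, then $X_i$ contributes to both counts or to neither.

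The closed ball $U$ with centre $y$ and radius $\varepsilon$ is connected and meets neither $I$ nor $\partial S$. So it lies inside $S$ or is disjoint from $S$. By definition, $X_i$ contributes to $\hat K_n$ exactly when the equation
$$
\hat Q_n(z)=\hat R_n(X_i)
$$
has a solution in $C_n$. By (4) this equation has at least one solution, namely

$$
z=\hat b+\hat a\,h_{\hat\gamma}(\hat c_n)+\hat c_n^{\,\hat\gamma}\,(X_i-\hat b). \tag{7}
$$

Every solution satisfies
$$
d(Q_n(z),y)\le d\big(Q_n(z),\hat Q_n(z)\big)+d\big(\hat R_n(X_i),R_n(X_i)\big)\le\varepsilon ,
$$
that is, $Q_n(z)\in U$. By (2), all solutions lie in $C_n$ if $y\in S$, and none does if $y\notin S$. This proves the claim.

Markov's inequality now gives, for $\theta>0$,

$$
P\{|\hat K_n-K_n|>\theta k\}\le P\{\Delta_n>\varepsilon\}+\frac{n}{\theta k}\,P\{R_n(X)\in N_\varepsilon\}. \tag{8}
$$

For $0<\varepsilon<d(0,N)$ the sets $N_\varepsilon\setminus I$ are bounded away from the origin, so they have finite measure. Their boundaries lie in the disjoint sets $\{y:d(y,N)=\varepsilon\}$, and are therefore null for all but countably many $\varepsilon$. For such $\varepsilon$ the right side of (8) tends to $\nu(N_\varepsilon)/\theta$, by Proposition 2.1 and (1). As $\varepsilon\downarrow0$ we have $\nu(N_\varepsilon)\downarrow\nu(N)=0$.

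Thus $\hat K_n/k\xrightarrow{P}\nu(S)$. By Proposition 2.1 and Condition 4,

$$
\frac{\hat p_n}{p_n}=\frac{\hat K_n}{k\,\nu(S)}\cdot\frac{c_n}{\hat c_n}\cdot\frac{k\,\nu(S)}{nc_np_n}\xrightarrow{P}1 .\qquad\square
$$

**Remark 2.1.** FHL set $0^{1/\hat\gamma}=0$ also for $\hat\gamma<0$. The theorem remains true if the infinite values of $\hat R_n$ are replaced by $0$ in this way. With probability tending to one, $\hat R_n(v_n)$ is finite, so $\hat c_n$ is unaffected. For an observation as in the claim, $\hat R_n(X_i)$ lies in $U$ and is therefore finite. It is also positive in every coordinate with $\hat\gamma<0$. So the equation $\hat Q_n(z)=\hat R_n(X_i)$ has the same solutions under both conventions, and (8) still holds.

## 3 Result for continuous processes

*Example.* A dike along a stretch of coast, parametrized by $[0,1]$, is overtopped when the water level exceeds the crest at some point. The observations are then functions, and the failure set is a set of functions.

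Let $X,X_1,\dots,X_n$ be i.i.d. random elements of $C[0,1]$. For extreme value theory in this space and for marginal estimators, see de Haan and Lin (2001, 2003) and Einmahl and Lin (2006).

We keep the notation of Section 1, with the coordinate $s$ now ranging over $[0,1]$:

- $\|\cdot\|$ is the supremum norm;
- $E$ is the set of continuous functions $[0,1]\to[0,\infty]$, and $I$ consists of those that take the value $\infty$;
- $\gamma,a,b$, their estimators and the reference point $v_n$ belong to $C[0,1]$, and $C_n\subset C[0,1]$.

Conditions 1–5 and the estimator (3) then make sense as written.

**Theorem 3.1.** *If Conditions 1–5 hold in this setting and $\nu(S)>0$, then $\hat p_n/p_n\xrightarrow{P}1$ as $n\to\infty$.*

*Proof.* By joint continuity of $G_\gamma(x)$, the maps $R_n$ and $\hat R_n$ send $C[0,1]$ continuously into $E$. The map $y\mapsto e^{-1/y}$ is an isometry of $(E,d)$ onto the convex set of continuous functions $[0,1]\to[0,1]$, and (a)–(c) hold for the same reasons as before.

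The number $\eta$ in Lemma 2.1 depends only on $L$ and $\varepsilon$. With $L>\|\gamma\|$ the lemma therefore applies to all $s$ at once, and Proposition 2.1 follows as written. The solution (7) is a continuous function of $s$. The proof of Theorem 1.1 uses nothing else about the space, so it applies word for word. □

**Remark 3.1.** This contains Theorem 3.1 of FHL. Conditions 1, 2 and 5 are their first, second and sixth conditions, with the second limit in (1) obtained as in Remark 1.1. Continuity of the estimators is implicit in FHL, where the transformations act on $C[0,1]$.

Their failure set is open and has the form
$$
C_n=\{b+a\,h_\gamma(c_nf):f\in S\},
$$
where $S$ consists of nonnegative functions. Suppose $f\in S$ had a zero at $s$. Then $\gamma(s)>0$, and the corresponding element of $C_n$ would minimize $z\mapsto z(s)$ over $C_n$, which is impossible in an open set. So every $f\in S$ is positive and has exactly one preimage under $Q_n$. It follows that $S$ is open and $C_n=Q_n^{-1}(S)$, which gives (2).

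By homogeneity of $\nu$, their fifth condition is then our Condition 4. Together with their assumptions $p_n=O(1/n)$ and $\nu(S)>0$, it gives $k=O(c_n)$. Hence $c_n\ge1$ for large $n$.

## References

[1] P. Billingsley. Convergence of Probability Measures, 2nd edition. Wiley, 1999.

[2] M. Bladt. Statistics of multivariate extremes under random censoring. arXiv:2609.37904, 2026.

[3] S. Clémençon, H. Jalalzai, S. Lhaut, A. Sabourin and J. Segers. Concentration bounds for the empirical angular measure with statistical learning applications. arXiv:2104.03966, 2021.

[4] G. Draisma, H. Drees, A. Ferreira and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. Bernoulli 10, 2004, 251–280.

[5] H. Drees and L. de Haan. Estimating failure probabilities. Bernoulli 21, 2015, 957–1001.

[6] J.H.J. Einmahl and T. Lin. Asymptotic normality of extreme value estimators on C[0,1]. Ann. Statist. 34, 2006, 469–492.

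[7] A. Ferreira, L. de Haan and T. Lin. On the estimation of the probability of a failure set. Preprint, August 10, 2005.

[8] L. de Haan and A. Ferreira. Extreme Value Theory: An Introduction. Springer, 2006.

[9] L. de Haan and T. Lin. On convergence toward an extreme value distribution in C[0,1]. Ann. Probab. 29, 2001, 467–483.

[10] L. de Haan and T. Lin. Weak consistency of extreme value estimators in C[0,1]. Ann. Statist. 31, 2003, 1996–2012.

[11] L. de Haan and A.K. Sinha. Estimating the probability of a rare event. Ann. Statist. 27, 1999, 732–759.

[12] G. Pólya. Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. Math. Z. 8, 1920, 171–181.
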